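# A SHORT PROOF OF DOMINANCE UNDER MODEL VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Cho and Kasa's (2015) theorem that, as the gain $\epsilon$ vanishes, an agent who tests and replaces models almost always uses the one with the largest large deviations rate function. The setting is the one in which their escape estimates are two-sided: bounded data and shocks, stable mean dynamics, a continuous escape cost, a test calibrated to reject during escapes, and selection probabilities bounded away from zero. The regularity conditions are made explicit. They include a Lipschitz bound on the limiting log moment generating function, without which the theorem fails. The Markov chain approximation is also obtained, with rates and long-run weights correct up to factors $e^{o(1/\epsilon)}$ that cannot be replaced by $1+o(1)$. All the escape estimates come from one exponential identity.

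JEL Classification Numbers: C120, D830

## 1. Introduction

Which model will a policymaker end up using, if she keeps each one until a statistical test rejects it? Cho and Kasa (2015), henceforth CK, give a sharp answer. Suppose coefficients are updated with a small constant gain $\epsilon$, and a model is rejected when its estimates escape from its self-confirming equilibrium. The cheapest escape from model $i$ has a cost $V_i$, its rate function. After a rejection, model $j$ is drawn with probability $\pi_j^*>0$. CK approximate the switching process by a Markov chain whose rates and invariant distribution are

$$q_{ij}=\pi_j^*e^{-V_i/\epsilon}\quad(i\ne j),\qquad\qquad \bar p_i=\frac{\pi_i^*e^{V_i/\epsilon}}{\sum_j\pi_j^*e^{V_j/\epsilon}}.\tag{1.1}$$

They conclude that the model with the largest $V_i$ dominates, whatever the $\pi_j^*$. These are Propositions 4.9 and 4.10 and Corollary 4.11 of their June 2014 manuscript, whose numbering I use. Their generator is (1.1) in a different unit of time.

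CK's argument combines an ODE limit, a diffusion approximation, imported theorems on large deviations and exit times, the contraction principle, and a martingale problem on an exponential time scale. The proof below uses none of these. It starts from the learning recursion and needs only compactness, elementary inequalities, and the strong law for martingale differences.

**1.1. A Motivating Example.** Let $W_n$ be i.i.d. uniform on $[-1,1]$. Model 1 updates by $\beta_n=\beta_{n-1}+\epsilon(W_n-\beta_{n-1})$ and is rejected when $|\beta_n|\ge 1/2$. Model 2 is the same, except that it updates only at even dates. Any path of model 1, run at half speed, is a path of model 2 with the same cost. Hence $V_1=V_2$.

Yet if both start from zero, the lifetime of model 2 is distributed as twice that of model 1, to within one period. If every trial starts from zero and $\pi_1^*=\pi_2^*$, the long-run shares tend to $1/3$ and $2/3$. Formula (1.1) gives $1/2$ and $1/2$.

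**1.2. Lessons.** Rate functions determine exponents but not prefactors. So (1.1) must be read up to factors $e^{o(1/\epsilon)}$, or on CK's logarithmic time scale, where such factors disappear. Theorem 4.6 proves both readings, and Corollary 4.7 proves dominance. Because only exponents matter, the proof can be short.

The results require bounded data and shocks, continuous laws of motion, a uniform limiting log moment generating function, stable mean dynamics, an escape cost continuous at both endpoints, a calibrated test, and selection probabilities bounded away from zero. Boundedness is the case in which CK have matching upper and lower estimates (their Proposition 4.5), and their Appendix C uses both. I make no claim for unbounded shocks, which occur in their Gaussian illustrations. I also strengthen their Lipschitz condition on the mean dynamics. Section 5.2 shows that some such strengthening is unavoidable.

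Section 2 outlines the method. Section 3 states the assumptions, and Section 4 carries out the analysis. Section 5 applies the framework to two examples. Section 6 discusses related work, and Section 7 concludes. The appendices contain the remaining proofs.

## 2. Overview

**2.1. One Date Instead of an Exit Time.** I first ignore the test and estimate a single probability: that the coefficients lie outside the acceptance region exactly $T/\epsilon$ periods from now. For large fixed $T$ it is about $e^{-V/\epsilon}$, *whatever the current state*. Uniformity in the state makes it unnecessary to decompose paths into excursions, or to study transitions between equilibria.

**2.2. Tilting by Feedback.** The usual lower bound constructs a new probability measure under which a chosen path is typical, and then proves a law of large numbers for that measure. Here the exponential tilt is simply proportional to the distance from the chosen path. Fenchel's inequality then gives the bound in a few lines. It requires no smoothing of the path and no nondegeneracy of the noise.

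## 3. A General Framework

There are finitely many models, and $s_n$ is the one in use at date $n$. Fix a model and drop its index. While it is in use, the data $X_n$ and its coefficients $\beta_n$, including any moment matrices, obey

$$X_n=F(\beta_{n-1},X_{n-1},W_n),\qquad \beta_n=\Pi\big[\beta_{n-1}+\epsilon G(\beta_{n-1},X_n)\big].\tag{3.1}$$

The shocks $W_n$ are identically distributed and independent of the past. The map $\Pi$ is the Euclidean projection onto the feasible set $\mathcal B$. Idle models may be updated in any way that keeps their coefficients feasible.

**Assumption 3.1.** *The set $\mathcal B$ is compact and convex, the data and shocks range over compact sets, and $F,G$ are continuous. With $\beta$ frozen, the data have a unique invariant distribution $\Gamma_\beta$.*

Put $M=\max|G|$ and $g(\beta)=\int G(\beta,x)\,\Gamma_\beta(dx)$. Let $S_k=\sum_{j=1}^kG(\beta,X_j)$, computed with $\beta$ frozen and $X_0=x$.

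**Assumption 3.2.** *For each vector $a$, the limit $H(\beta,a)=\lim_k k^{-1}\log E_x e^{a\cdot S_k}$ exists uniformly in $(\beta,x)$. For some constant $C$,*

$$|H(\beta,a)-H(\beta',a)|\le C|a|\,|\beta-\beta'|.\tag{3.2}$$

The limit is CK's Assumption 4.4, written for uncentered increments. Condition (3.2) is the strengthening mentioned above. It holds if $G$ is Lipschitz and $F$ is Lipschitz in $\beta$ and a uniform contraction in $x$. To see this, drive the two frozen chains with the same shocks.

The functions under the limit are $M$-Lipschitz in $a$. So convergence is also uniform for bounded $a$, and $H$ is continuous. Define

$$L(\beta,v)=\sup_a\,[a\cdot v-H(\beta,a)].$$

Then $L\ge0$, and $L=\infty$ when $|v|>M$.

**3.1. Mean Paths and Escape Costs.** A *path* on $[0,T]$ is a pair $p=(\varphi,v)$, where $\varphi:[0,T]\to\mathcal B$ is $M$-Lipschitz and $v$ is measurable with $|v|\le M$. Here $v$ is the velocity before projection. The path is *admissible* if, for almost every $t$,

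$$(\dot\varphi-v)\cdot(b-\varphi)\ge0\qquad\text{for all }b\in\mathcal B.\tag{3.3}$$

In the interior of $\mathcal B$ this just says $\dot\varphi=v$. The *cost* of a path is $I(p)=\int_0^TL(\varphi,v)\,dt$. A *mean path* is an admissible path with $v=g(\varphi)$, that is, a solution of the projected mean ODE.

**Assumption 3.3.** *A mean path issues from each point of $\mathcal B$. As $t\to\infty$, mean paths converge to a point $\beta^*$, uniformly in their starting points.*

On a compact set this is global asymptotic stability of the self-confirming equilibrium, as in CK's Assumption 3.4.

Let $B\ni\beta^*$ be a relatively open acceptance region, and write $B^c=\mathcal B\setminus B$. Take infima of the cost over admissible paths of any duration:

- $V$ is the infimum over paths from $\beta^*$ to $B^c$;
- $V^-(\delta)$ is the infimum over paths that start within $\delta$ of $\beta^*$ and end within $\delta$ of $B^c$;
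- $V^+(\delta)$ is the infimum over paths that start at $\beta^*$ and end at distance at least $\delta$ from $B$.

When the closure of $B$ is interior to $\mathcal B$, $V$ is exactly the minimum of CK's action functional (4.19).

**Assumption 3.4.** *$V$ is finite, and $V^\pm(\delta)\to V$ as $\delta\downarrow0$.*

CK assume continuity at the boundary in their Proposition 4.5. They presuppose it at the starting point when they differentiate the cost in their equation (4.20).

**3.2. Model Validation.** An *epoch* begins when a model is drawn and ends, $N\ge1$ periods later, when the test rejects it. Redrawing the same model starts a new epoch. Count time from the start of the epoch, and let $P_n,E_n$ condition on the entire history at age $n$.

**Assumption 3.5.** *The following hold uniformly over histories.*

*(i) For every fixed $T$, $P_0(N\le T/\epsilon)\to0$ as $\epsilon\to0$.*

*For each $\delta>0$ there is $T_\delta$ such that, for small $\epsilon$ and all $n\ge T_\delta/\epsilon$:*

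*(ii) $N=n$ only if $\operatorname{dist}(\beta_n,B^c)\le\delta$;*

*(iii) if $N>n$ and $\operatorname{dist}(\beta_n,B)\ge\delta$, then $P_n(N\le n+1/\epsilon)\ge e^{-\delta/\epsilon}$.*

Part (i) is what CK's initially tolerant threshold is meant to ensure (their Assumption 4.8). No rate of convergence is required. Parts (ii) and (iii) formalize the hypothesis of their Proposition 4.9 that the test rejects during escapes. Section 5.1 verifies all three parts for a recursive test statistic.

**3.3. Model Selection.** The selection rule may depend on $\epsilon$ and on the whole past.

**Assumption 3.6.** *After a rejection, each model is drawn with conditional probability at least $\underline\pi$, a positive constant.*

## 4. Analysis

Sections 4.1–4.3 concern one model under Assumptions 3.1–3.4. The recursion (3.1) runs forever, and the test is ignored. Every estimate is uniform in the initial state, so it also holds conditionally at any later date.

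**4.1. An Exponential Identity.** Give the paths on $[0,T]$ the topology of uniform convergence of $\varphi$ and weak $L^2$ convergence of $v$. This space is compact and metrizable.

The *sample path* $p^\epsilon=(\varphi^\epsilon,v^\epsilon)$ interpolates $\varphi^\epsilon(\epsilon n)=\beta_n$ linearly and sets $v^\epsilon=G(\beta_{n-1},X_n)$ on $(\epsilon(n-1),\epsilon n]$. Projection is nonexpansive, so $\varphi^\epsilon$ is $M$-Lipschitz. On that interval projection also gives $(\dot\varphi^\epsilon-v^\epsilon)\cdot(b-\beta_n)\ge0$. Hence

$$(\dot\varphi^\epsilon-v^\epsilon)\cdot(b-\varphi^\epsilon)\ge-2M^2\epsilon\qquad\text{for all }b\in\mathcal B.\tag{4.1}$$

*Any limit of admissible paths, or of sample paths with $\epsilon\to0$, is admissible.* To see this, integrate (3.3) or (4.1) over an arbitrary measurable set of times, for $b$ in a countable dense set. The first factor converges weakly and the second uniformly.

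A *tilt* is a continuous vector-valued function $a(t,\beta)$. It defines a continuous function of the path,

$$\Lambda_a(p)=\int_0^T\big[a(t,\varphi)\cdot v-H(\varphi,a(t,\varphi))\big]\,dt.$$

**Lemma 4.1.** *(a) $L(\beta,v)=0$ if and only if $v=g(\beta)$. (b) $I=\sup_a\Lambda_a$. In particular, $I$ is lower semicontinuous.*

*Proof.* See Appendix A. □

The next lemma is the source of all the escape estimates.

**Lemma 4.2.** *Uniformly over initial states and over any bounded equicontinuous family of tilts,*

$$\epsilon\log E_0\exp\big(\Lambda_a(p^\epsilon)/\epsilon\big)\to0.$$

*Proof.* Fix $\eta>0$. Choose $k$ so that $k^{-1}\log E_xe^{a\cdot S_k}$ is within $\eta$ of $H(\beta,a)$ for all $\beta$, all $x$, and all values $a$ of the tilts. Divide time into blocks of $k$ periods.

In a block starting at date $n$, the coefficients move by at most $kM\epsilon$. Compare the actual chain with the chain frozen at $\beta_n$, started at $X_n$, and driven by the same shocks. By uniform continuity of $F$ and $G$, their sums of $k$ increments differ by $o(1)$, uniformly. The block's contribution to $\Lambda_a(p^\epsilon)/\epsilon$ is therefore

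$$Y=a_n\cdot S_k-kH(\beta_n,a_n)+o(1),\qquad a_n=a(\epsilon n,\beta_n).$$

Thus $|\log E_ne^Y|\le2k\eta$ for small $\epsilon$. There are at most $T/(k\epsilon)$ full blocks, and the remainder contributes a bounded amount. Conditioning backward through the blocks bounds the absolute value of the expression in the lemma by $2T\eta+O(\epsilon)$. □

**4.2. Upper and Lower Bounds.** Finitely many tilts give the upper bound.

**Lemma 4.3.** *Let $\mathcal C$ be a closed set of paths whose admissible members all cost more than $c$. Then $P_0(p^\epsilon\in\mathcal C)\le e^{-c/\epsilon}$ for small $\epsilon$.*

*Proof.* The admissible members of $\mathcal C$ form a compact set. By Lemma 4.1(b), finitely many open sets $\{\Lambda_{a_j}>c_j\}$, each with $c_j>c$, cover it. For small $\epsilon$ these sets also cover every sample path in $\mathcal C$, since otherwise a limit point would be an uncovered admissible member. By Markov's inequality and Lemma 4.2, the probability is at most $\sum_je^{-(c_j-o(1))/\epsilon}$. □

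A single tilt gives the lower bound.

**Lemma 4.4.** *Given $T,\delta,\eta>0$ and $c\ge0$, there is $\rho>0$ such that the following holds for small $\epsilon$. For every admissible $(\varphi,v)$ on $[0,T]$ of cost at most $c$, and every initial state with $|\beta_0-\varphi(0)|\le\rho$,*

$$P_0\big(|\varphi^\epsilon(T)-\varphi(T)|<\delta\big)\ge e^{-(c+\eta)/\epsilon}.$$

*Proof.* Put $\lambda(t)=2(c+\eta)\delta^{-2}e^{2C(T-t)}$, and use the tilt

$$a(t,\beta)=\lambda(t)\,(\varphi(t)-\beta).$$

As $\varphi$ varies, these tilts form a bounded equicontinuous family. Let $z=\varphi^\epsilon-\varphi$ and $U=\lambda|z|^2/2$. Along the sample path, $a=-\lambda z$.

Taking $b=\varphi^\epsilon$ in (3.3) and $b=\varphi$ in (4.1) gives $z\cdot\dot z\le z\cdot(v^\epsilon-v)+2M^2\epsilon$. Since $\dot\lambda=-2C\lambda$, it follows that

$$a\cdot v^\epsilon\le a\cdot v-\dot U-C\lambda|z|^2+O(\epsilon).$$

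By (3.2),

$$-H(\varphi^\epsilon,a)\le-H(\varphi,a)+C\lambda|z|^2.$$

Add these inequalities, use $a\cdot v-H(\varphi,a)\le L(\varphi,v)$, and integrate:

$$\Lambda_a(p^\epsilon)\le c+U(0)-U(T)+O(\epsilon).$$

Choose $\rho$ with $\lambda(0)\rho^2=\eta$, so that $U(0)\le\eta/2$. When $|z(T)|\ge\delta$ we have $U(T)\ge c+\eta$. Lemma 4.2 now yields

$$e^{-o(1)/\epsilon}\le e^{(c+\eta/2)/\epsilon}\Big[P_0(|z(T)|<\delta)+e^{-(c+\eta)/\epsilon}\Big].$$

Rearranging proves the claim. □

**4.3. The Probability of Being Outside.** Over a long horizon, a cheap path must visit the vicinity of $\beta^*$, and getting there is free. The initial state therefore drops out.

**Proposition 4.5.** *Fix $\eta>0$. For every sufficiently small $\delta$, then every sufficiently large $T$, and then all small $\epsilon$, the following hold from every initial state, with $\ell=\lfloor T/\epsilon\rfloor$:*

$$P_0\big(\operatorname{dist}(\beta_\ell,B^c)\le\delta\big)\le e^{-(V-\eta)/\epsilon},\qquad P_0\big(\operatorname{dist}(\beta_\ell,B)\ge\delta\big)\ge e^{-(V+\eta)/\epsilon}.$$

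*Proof.* See Appendix B. □

**4.4. Markov Chain Approximation.** Now restore the test and the model indices, and let $\bar V=\max_iV_i$.

**Theorem 4.6.** *Suppose every model satisfies Assumptions 3.1–3.5, and selection satisfies Assumption 3.6.*

*(a) Switching rates. For each $\eta>0$ there is $T$ such that, with $w=2\lfloor T/\epsilon\rfloor$ and $\epsilon$ small, every epoch of model $i$ satisfies*

$$e^{-(V_i+\eta)/\epsilon}\le P_0\big(N\le(r+1)w\mid N>rw\big)\le e^{-(V_i-\eta)/\epsilon}$$

*for all $r\ge1$ for which the conditioning event has positive probability. Moreover, $\epsilon\log E_0N\to V_i$, and $\epsilon\log N\to V_i$ in probability, uniformly over histories.*

*(b) Logarithmic time. Let date 0 begin an epoch, and let $\tau\in(0,\bar V)$ differ from every $V_i$. With probability tending to one, the model in use at date $\lfloor e^{\tau/\epsilon}/\epsilon\rfloor$ is the first model used whose rate function exceeds $\tau$.*

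*Suppose also that the selection probabilities converge uniformly to constants $\pi_j^*$. Then the joint law of the models in use at finitely many such $\tau$ has the same limit as that of the chain (1.1), started from the same model and observed at times $e^{\tau/\epsilon}$.*

*(c) Long-run weights. Define $\bar p_i$ by (1.1), with any fixed positive $\pi_j^*$. For each $\eta>0$ and small $\epsilon$, almost surely every limit point of the fraction of time spent using model $i$ lies in*

$$\big[e^{-\eta/\epsilon}\bar p_i,\ e^{\eta/\epsilon}\bar p_i\big].$$

*So does the probability of model $i$ under any invariant distribution of the full system.*

*Proof.* See Appendix C. □

Part (a) says that neither the age of an epoch nor the history before it affects the exponent of the switching rate. The values of $\tau$ excluded in (b) are the possible jump times of the limiting process.

**4.5. Dominant Models.**

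**Corollary 4.7.** *Under the assumptions of Theorem 4.6, suppose model $i^*$ alone attains $\bar V$, and let $V'$ be the next largest rate function. The following hold for every admissible selection rule.*

*(a) For each $\eta>0$ and small $\epsilon$, the other models together have long-run share at most $e^{-(\bar V-V'-\eta)/\epsilon}$, almost surely. The same bound holds for their probability under any invariant distribution.*

*(b) If date 0 begins an epoch and $\sigma>V'$, then $P(s_n=i^*)\to1$ uniformly over $n\ge e^{\sigma/\epsilon}$. The comparison with the chain in Theorem 4.6(b) then extends to all $\tau\ge\bar V$.*

*Proof.* Part (a) is immediate from Theorem 4.6(c). For (b), see Appendix C. □

If several models attain $\bar V$, part (a) holds for them as a group. Section 1.1 shows that the $V_i$ and $\pi_i^*$ do not determine how they divide the time.

## 5. Applications

Neither example is needed for the proof. They clarify two of its assumptions.

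**5.1. A Recursive Test.** Let $Q\ge0$ be continuous, and let $0<\alpha<1$. During an epoch, update

$$\theta_n=\theta_{n-1}+\epsilon^\alpha[Q(\beta_{n-1},W_n)-\theta_{n-1}],\qquad 0\le\theta_0\le\max Q.$$

Reject when $\theta_n>\bar\theta(\epsilon n)$, where $\bar\theta$ is continuous and nonincreasing with limit $\bar\theta_\infty$. Let $\bar Q(\beta)$ be the maximum of $Q(\beta,\cdot)$ over the support of the shock.

**Proposition 5.1.** *Let Assumptions 3.1–3.3 hold. Suppose $\bar Q<\bar\theta_\infty$ on $B$ and $\bar Q>\bar\theta_\infty$ off its closure. Suppose also that $\bar\theta(0)>\max Q$, and that $\bar Q(\varphi(t))<\bar\theta(t)$ for all $t$ along every mean path. Then Assumption 3.5 holds.*

*Proof.* See Appendix D. □

Such thresholds exist: keep $\bar\theta$ above $\max Q$ until all mean paths have settled inside $B$. When $Q$ does not depend on the shock, this is the averaged statistic in CK's equation (4.22), and $V$ is the rate function in their Proposition 4.7. When it does, the acceptance region is governed by the maximum of $Q$ rather than its mean.

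**5.2. Why Lipschitz Mean Dynamics Are Not Enough.** Take $\mathcal B=[-2,2]$, $B=(-1,1)$, and $G=-\beta+|\beta|^{1/2}W$, with $W$ uniform on $[-4,4]$. After a fixed initial interval of coefficient time, long enough for all mean paths to enter $B$, reject whenever $\beta\notin B$. The drift $g(\beta)=-\beta$ is Lipschitz and globally stable.

The path $\varphi(t)=t^2$, $0\le t\le1.1$, requires a mean shock of $2+t$, which stays well inside $(-4,4)$. Its running cost is therefore bounded, and so is that of its mirror image. This makes $V$ finite and gives Assumption 3.4. Only (3.2) fails.

But an estimate that starts at zero never moves. The model is then never rejected, however large the rate functions of its rivals.

## 6. Related Literature

The framework and the dominance theorem are CK's; Cho and Kasa (2013) work through an example. Escape dynamics in learning models were developed by Sargent (1999), Cho, Williams, and Sargent (2002), and Williams (2019). The principle that comparing exponential waiting times selects a long-run outcome goes back to Freidlin and Wentzell (2012, and earlier editions). In economics it appears in Kandori, Mailath, and Rob (1993) and Ellison (2000).

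Large deviations for recursions like (3.1) originate with Freidlin (1978), Dupuis and Kushner (1987, 1989), and Dupuis (1988). Hult, Lindhe, Nyquist, and Wu (2025) give a recent treatment with decreasing gains. They identify the lower bound as the hard step, and prove it by approximating paths, constructing controls, and establishing local ergodicity.

The individual devices used here have precedents. Lemma 4.3 is the standard covering argument (Dembo and Zeitouni, 1998, Section 4.5), and the first half of Appendix B uses Freidlin and Wentzell's observation that avoiding an attractor is costly. The quadratic penalty in Lemma 4.4 comes from comparison arguments for Hamilton–Jacobi equations (Crandall and Lions, 1983), applied to large deviations by Evans and Ishii (1985) and Feng and Kurtz (2006). It is also akin to aiming at a guide in differential games (Krasovskii and Subbotin, 1988). Puhalskii (2001) derives large deviations from exponential martingale identities. The treatment of the projection follows Tanaka (1979).

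What this paper contributes is the direct use of the penalty as a tilt for the learning recursion, combined with the single-date estimate of Proposition 4.5. Together they remove the need for the general theories.

## 7. Concluding Remarks

Under the assumptions of Section 3, dominance rests on one fact. From any state, the chance that a model's estimates lie outside its acceptance region at a suitable later date is $e^{-V/\epsilon}$, to exponential order. The rest is a count of how long epochs last.

Appendix C uses the learning recursion only through Proposition 4.5. Extending the theorem to unbounded shocks therefore reduces to proving that estimate for them.

## Appendix A. Proof of Lemma 4.1

(a) Fix $\beta$. The frozen chain is Feller on a compact space. For any starting points $x_k$, every weak limit point of the averaged laws $k^{-1}\sum_{j=1}^kP_{x_k}(X_j\in\cdot)$ is invariant, and so equals $\Gamma_\beta$. Hence

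$$\gamma_k:=\sup_x|E_xS_k/k-g(\beta)|\to0.$$

Jensen's inequality then gives $H(\beta,a)\ge a\cdot g(\beta)$, so $L(\beta,g(\beta))=0$.

Conversely, Hoeffding's lemma states that $\log Ee^Y\le EY+y^2/2$ when $|Y|\le y$. Together with the Markov property, it gives, for every $k$,

$$H(\beta,a)\le k^{-1}\sup_x\log E_xe^{a\cdot S_k}\le a\cdot g(\beta)+\gamma_k|a|+kM^2|a|^2/2.$$

If $L(\beta,v)=0$, then $a\cdot v\le H(\beta,a)$ for all $a$. Take $a=t(v-g(\beta))$ and let $t\downarrow0$. This gives $|v-g(\beta)|\le\gamma_k$ for every $k$, so $v=g(\beta)$.

(b) Clearly $\Lambda_a\le I$. Let $a_1=0,a_2,\dots$ be a dense sequence of vectors. By monotone convergence,

$$\int_0^T\max_{j\le J}\,[a_j\cdot v-H(\varphi,a_j)]\,dt\ \uparrow\ I(p).$$

For fixed $J$, the first maximizer is a bounded measurable function of $t$. It is therefore an almost-everywhere limit of uniformly bounded continuous functions. Dominated convergence completes the proof. □

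## Appendix B. Proof of Proposition 4.5

Take any $\delta$ so small that $V^-(2\delta)>V-\eta$ and $V^+(3\delta)<V+\eta/3$.

*Upper bound.* Choose $T_0$ so that every mean path has $|\varphi(T_0)-\beta^*|<\delta$. The admissible paths on $[0,T_0]$ with $|\varphi(T_0)-\beta^*|\ge\delta$ form a compact set containing no mean path. By Lemma 4.1, their costs are bounded below by some $\gamma>0$.

Choose an integer $J$ with $J\gamma>V$, and let $T\ge JT_0$. Consider an admissible path on $[0,T]$ that ends within $2\delta$ of $B^c$. If it is at distance at least $\delta$ from $\beta^*$ at each of the times $T_0,2T_0,\dots,JT_0$, it costs more than $V$. Otherwise its final portion costs at least $V^-(2\delta)$. Either way it costs more than $V-\eta$. Now apply Lemma 4.3, noting that $|\beta_\ell-\varphi^\epsilon(T)|\le M\epsilon$.

*Lower bound.* Choose an admissible path, of some duration $T_1$ and cost at most $V+\eta/3$, from $\beta^*$ to a point $y$ with $\operatorname{dist}(y,B)\ge3\delta$. Lemma 4.4 supplies $\rho>0$ with the following property. From any state within $\rho$ of $\beta^*$, the sample path is within $\delta$ of $y$ after time $T_1$ with probability at least $e^{-(V+2\eta/3)/\epsilon}$.

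Take $T$ so large that every mean path is within $\rho/3$ of $\beta^*$ at time $T-T_1$. Apply Lemma 4.4 to the mean path from $\beta_0$, with $c=0$ and tolerance $\rho/3$. With probability at least $e^{-\eta/(3\epsilon)}$, we get $|\beta_n-\beta^*|\le\rho$ at date $n=\lceil(T-T_1)/\epsilon\rceil$.

By the Markov property, both steps succeed with probability at least $e^{-(V+\eta)/\epsilon}$. In that case $|\beta_\ell-y|\le\delta+2M\epsilon$, so $\operatorname{dist}(\beta_\ell,B)\ge\delta$ for small $\epsilon$. □

## Appendix C. Proofs of Theorem 4.6 and Corollary 4.7(b)

*Theorem 4.6(a).* Apply Proposition 4.5 to all the models, with a common $\delta\le\eta$ and a common $T\ge T_\delta+2$. Put $w=2\ell$. Within an epoch, the actual recursion agrees with the untested one through age $N$. The upper bound and Assumption 3.5(ii) therefore give, on $\{N>n\}$,

$$P_n(N=n+\ell)\le e^{-(V_i-\eta)/\epsilon}.\tag{C.1}$$

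Next, suppose the untested recursion is at distance at least $\delta$ from $B$ at age $n+\ell$. Then either rejection has already occurred or Assumption 3.5(iii) applies. The lower bound therefore gives, on $\{N>n\}$,

$$P_n(N\le n+w)\ge e^{-(V_i+2\eta)/\epsilon}=:h_-.\tag{C.2}$$

Write $u_r=P_0(N>rw)$ and $q=we^{-(V_i-\eta)/\epsilon}$. Then (C.2) and (C.1) imply

$$h_-u_r\le u_r-u_{r+1}\le q\,u_{r-1}\qquad(r\ge1).$$

By Assumption 3.5(i), $u_1\to1$, so $u_1\ge u_0/2$ for small $\epsilon$.

Suppose $q\le1/4$. If $u_r\ge u_{r-1}/2$, then $u_{r+1}\ge(1-2q)u_r\ge u_r/2$. By induction, $u_r-u_{r+1}\le2qu_r$ for all $r\ge1$. If instead $q>1/4$, then trivially $u_r-u_{r+1}\le4qu_r$. In both cases, for small $\epsilon$,

$$u_r-u_{r+1}\le h_+u_r,\qquad h_+:=\min\{1,e^{-(V_i-2\eta)/\epsilon}\}.$$

This proves the stated bounds, with $2\eta$ in place of $\eta$. It also gives

$$u_1(1-h_+)^{r-1}\le u_r\le(1-h_-)^{r-1}.$$

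Since $\epsilon\log w\to0$ and $\eta$ is arbitrary, the limits of $\epsilon\log N$ and $\epsilon\log E_0N$ follow. For fixed small $\epsilon$, the geometric tail also bounds $E_0N^2$ uniformly over histories.

*Theorem 4.6(b).* Let $R$ count the epochs preceding the first one whose model has $V_i>\tau$. Then $P(R>r)\le(1-\underline\pi)^r$. Fix $r$. By part (a), outside an event of vanishing probability, $R\le r$ implies that these $R$ epochs end before date $\lfloor e^{\tau/\epsilon}/\epsilon\rfloor$ and that the next one ends after it. Letting $r\to\infty$ proves the first claim.

The chain (1.1) can be constructed from exponential holding times with means $e^{V_i/\epsilon}$ and independent draws from $\pi^*$, repeats allowed. The same argument applies to it. Under the additional hypothesis, any fixed number of actual draws converges in law to independent draws from $\pi^*$. This proves the second claim.

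*Theorem 4.6(c).* An epoch in progress at date 0 ends almost surely, by (C.2), and can be ignored. Let $Y_r^i$ be the length of the $r$th subsequent epoch if it uses model $i$, and zero otherwise. Fix $\eta>0$ and a small $\epsilon$. By part (a) and Assumption 3.6, the mean of $Y_r^i$, given the history just before the $r$th draw, lies in

$$\big[\underline\pi e^{(V_i-\eta)/\epsilon},\ e^{(V_i+\eta)/\epsilon}\big].$$

Averages of martingale differences with bounded variances converge to zero almost surely. Hence every limit point of $R^{-1}\sum_{r\le R}Y_r^i$ lies in this interval. Also $Y_r^i/r\to0$ almost surely, by the Borel–Cantelli lemma, so an unfinished epoch does not affect time shares.

Dividing by the sum over models places every limit point of model $i$'s share within a factor $e^{3\eta/\epsilon}$ of $\bar p_i$, for small $\epsilon$. Since $\eta$ is arbitrary, this is the claim.

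Under an invariant distribution, the probability of model $i$ equals its expected share of the first $n$ dates, for every $n$. Fatou's lemma, applied to the share and to one minus the share, gives the same bounds.

*Corollary 4.7(b).* We may assume $V'<\sigma<\bar V$. Put $D=\lfloor e^{\sigma/\epsilon}\rfloor$, and use (C.1) and (C.2) with $2\eta<\min\{\bar V-\sigma,\ \sigma-V'\}$. Call an epoch *established* if it uses $i^*$ and lasts more than $w$ periods.

By (C.1), conditioning $\ell$ periods earlier, an established epoch ends at any given date with probability at most $e^{-(\bar V-\eta)/\epsilon}$. So with probability tending to one, none ends in $[n-D,n]$.

Now follow the epochs from date $n-D$. Each new draw starts an established epoch with conditional probability at least $\underline\pi/2$. The number of epochs before an established one therefore has a geometric tail. Each of these either lasts at most $w$ periods or uses another model. In the latter case, (C.2) shows that its remaining length divided by $D$ tends to zero in probability.

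Thus, with probability tending to one, an established epoch is in progress at some date in $[n-D,n]$ and does not end by date $n$. This gives $s_n=i^*$, uniformly over $n\ge D$.

Finally, from any starting model, the chain (1.1) is at $i^*$ after time $e^{\sigma/\epsilon}$ with probability tending to one, by the argument for Theorem 4.6(b). Its Markov property extends this to all later times. □

## Appendix D. Proof of Proposition 5.1

The statistic is a weighted average whose last $J=\lceil K\epsilon^{-\alpha}\rceil$ inputs have total weight at least $1-e^{-K}$. During $J$ periods the coefficients move by $o(1)$. Since $K$ is arbitrary, for each $t_0>0$ we have

$$\theta_n\le\bar Q(\beta_n)+o(1)\qquad\text{uniformly over }n\ge t_0/\epsilon.\tag{D.1}$$

The set $\{\operatorname{dist}(\beta,B^c)\ge\delta\}$ is a compact subset of $B$, so $\bar Q$ is bounded below $\bar\theta_\infty$ on it. Thus (D.1) proves (ii).

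For (i), choose $t_0>0$ with $\bar\theta(t_0)>\max Q$. No rejection occurs before age $t_0/\epsilon$. The mean paths on $[0,T]$ form a compact set, so $\bar\theta(t)-\bar Q(\varphi(t))\ge2\gamma$ along all of them, for some $\gamma>0$. The paths on which this gap falls to $\gamma$ form a closed set. By Lemma 4.1, its admissible members have costs bounded away from zero. Lemma 4.3 and (D.1) give (i).

For (iii), choose $\gamma>0$ so that $\bar Q\ge\bar\theta_\infty+3\gamma$ wherever $\operatorname{dist}(\beta,B)\ge\delta$. Choose $T_\delta\geq 1$ with $\bar\theta(T_\delta)<\bar\theta_\infty+\gamma$. By compactness and continuity, there is $p>0$ such that $P(Q(\beta,W)>\bar Q(\beta)-\gamma)\ge p$ for all $\beta$.

For large fixed $K$, a run of $J$ such shocks lifts the statistic above $\bar\theta_\infty+\gamma$. For small $\epsilon$, this run takes at most $1/\epsilon$ periods and has probability at least $p^J\ge e^{-\delta/\epsilon}$. □

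## References

Cho, I.-K., and K. Kasa (2013): "Learning and Model Validation: An Example," in *Macroeconomics at the Service of Public Policy*, ed. by T. J. Sargent and J. Vilmunen. Oxford University Press.

——— (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

Cho, I.-K., N. Williams, and T. J. Sargent (2002): "Escaping Nash Inflation," *Review of Economic Studies*, 69, 1–40.

Crandall, M. G., and P.-L. Lions (1983): "Viscosity Solutions of Hamilton–Jacobi Equations," *Transactions of the American Mathematical Society*, 277, 1–42.

Dembo, A., and O. Zeitouni (1998): *Large Deviations Techniques and Applications*. Springer, 2nd edn.

Dupuis, P. (1988): "Large Deviations Analysis of Some Recursive Algorithms with State Dependent Noise," *Annals of Probability*, 16, 1509–1536.

Dupuis, P., and H. J. Kushner (1987): "Asymptotic Behavior of Constrained Stochastic Approximations via the Theory of Large Deviations," *Probability Theory and Related Fields*, 75, 223–244.

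——— (1989): "Stochastic Approximation and Large Deviations: Upper Bounds and w.p.1 Convergence," *SIAM Journal on Control and Optimization*, 27, 1108–1135.

Ellison, G. (2000): "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67, 17–45.

Evans, L. C., and H. Ishii (1985): "A PDE Approach to Some Asymptotic Problems Concerning Random Differential Equations with Small Noise Intensities," *Annales de l'Institut Henri Poincaré, Analyse non linéaire*, 2, 1–20.

Feng, J., and T. G. Kurtz (2006): *Large Deviations for Stochastic Processes*. American Mathematical Society.

Freidlin, M. I. (1978): "The Averaging Principle and Theorems on Large Deviations," *Russian Mathematical Surveys*, 33(5), 117–176.

Freidlin, M. I., and A. D. Wentzell (2012): *Random Perturbations of Dynamical Systems*. Springer, 3rd edn.

Hult, H., A. Lindhe, P. Nyquist, and G.-J. Wu (2025): "A Weak Convergence Approach to Large Deviations for Stochastic Approximations," arXiv:2502.02529.

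Kandori, M., G. Mailath, and R. Rob (1993): "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29–56.

Krasovskii, N. N., and A. I. Subbotin (1988): *Game-Theoretical Control Problems*. Springer.

Puhalskii, A. (2001): *Large Deviations and Idempotent Probability*. Chapman & Hall/CRC.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Tanaka, H. (1979): "Stochastic Differential Equations with Reflecting Boundary Condition in Convex Regions," *Hiroshima Mathematical Journal*, 9, 163–177.

Williams, N. (2019): "Escape Dynamics in Learning Models," *Review of Economic Studies*, 86, 882–912.
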